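\documentclass[10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}

\title{Rare Basis Vectors Can Hide Abundant Ones:\\ Lower Bounds for Smooth Separable NMF with Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Smooth separable nonnegative matrix factorization (SSNMF) exploits repeated observations of each of its $r$ basis vectors. Pan, Leplat, Ng and Gillis use this redundancy to tolerate $\ell$ outliers, provided that $\ell$ is below the smallest multiplicity and that the outliers and the basis are jointly well conditioned. One might expect a basis vector observed far more than $\ell$ times to remain recoverable without these conditions. We show that this is false, and we quantify the failure.

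Let the outliers be arbitrary, let every basis vector be observed at least $p$ times, let at most $s\geq1$ of them be observed $\ell$ times or fewer, and let $k=\lfloor \ell/p\rfloor\geq1$. For noiseless data and unrestricted $r$, the worst-case number of possible values of the most frequent basis vector is exactly $\binom{s+k}{s}$, however large its multiplicity. For linearly independent basis vectors and fixed $s$, it is $\Theta(k^{s-1})$. When $r-1$ basis vectors are observed once, $r-1$ outliers can make this number exponential in $r$, even for linearly independent bases with constant conditioning and a constant gap between pure and mixed points. Under bounded noise and such a gap, we give a polynomial-time randomized algorithm whose success probability is optimal up to a factor $7\sqrt{\min(s,k)}$. Finally, finding the most frequent basis vector is NP-hard even when noiseless data determine it uniquely.
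\end{abstract}

\section{Introduction}

Nonnegative matrix factorization (NMF) approximates a data matrix $M\in\mathbb R^{m\times n}_+$ by a product $WH$, where the $r$ columns of $W\geq0$ are basis vectors and $H\geq0$ contains mixing weights. In a hyperspectral image, the columns of $M$ are pixels and those of $W$ are the spectra of the materials in the scene. The problem becomes tractable when every basis vector occurs among the data points, a condition known as separability~\cite{AGKM}. Smooth separable NMF (SSNMF) takes into account that the $t$th basis vector usually occurs many times, say $p_t$ times~\cite{BK,NGK}.

Pan, Leplat, Ng and Gillis~\cite{PLNG} recently gave a convex model for SSNMF which lets the multiplicities $p_t$ be unequal and unknown. This is useful because a scene may contain thousands of pure pixels of grass and only a few of some roofing material. They also point out that repetition protects against outliers: their Corollary~2 handles a matrix $B$ of $\ell$ outliers when
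\begin{equation}\label{eq:two}
\ell<\min_t p_t\qquad\text{and}\qquad \kappa([B,W])>0 .
\end{equation}
The second condition says that no column of $[B,W]$ lies in the cone generated by the others.

Both conditions are restrictive. The first lets the rarest material set the number of outliers for the whole image, and the second constrains the points over which we have the least control. Without them, one must give up on recovering a basis vector with $p_t\leq\ell$, since the outliers can imitate it. However, they cannot imitate a basis vector with $p_t>\ell$, so it is natural to hope for a guarantee that holds column by column. We show that there is no such guarantee, and that in general one cannot even produce a short list containing the most frequent basis vector.

\paragraph{Contribution and outline}
Suppose that $p_t\geq p$ for all $t$, that $p_t\leq \ell$ for at most $s\geq1$ indices $t$, and that $k=\lfloor\ell/p\rfloor\geq1$. The outliers are arbitrary. For noiseless data, we call a point a \emph{candidate} if it occurs more than $\ell$ times and is the unique most frequent basis vector of some factorization satisfying these conditions. We prove the following.
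\begin{enumerate}
\item The largest possible number of candidates is exactly $\binom{s+k}{s}$ (Theorem~\ref{th:exact}). The extremal example has $r=2s+k+1$ and a rank-deficient $W$.
\item If $W$ must have full column rank and $k\geq2$, this number lies between $\frac{1}{sh+1}\binom{s+h}{s}$ and $2\binom{s+k-1}{s-1}$, where $h=\lfloor k/2\rfloor$ (Theorem~\ref{th:rank}). For fixed $s$, full rank therefore saves exactly one power of $k$.
\item For $s=k=r-1$ and infinitely many $r$, there can be $e^{\Omega(r)}$ candidates at constant distance from one another, with $W$ of full rank, $\kappa(W)\geq1/6$, and all weights of mixed points at most $1/2$ (Theorem~\ref{th:cond}). The exponent is optimal up to a constant factor.
\item In the noise regime $\epsilon<\kappa(1-\beta)/20$ of Gillis and Luce~\cite{GL} (see Assumption~\ref{as:main} for the notation), a polynomial-time algorithm given $\epsilon,\ell,p,s$ recovers $W$ within $5\epsilon$, with a probability that is optimal up to a factor $7\sqrt{\min(s,k)}$ (Theorem~\ref{th:noise}).
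\item When there is only one candidate, finding it is NP-hard. It takes time exponential in $s+k$ under the exponential time hypothesis (Theorem~\ref{th:hard}).
\end{enumerate}
In the first three results, the multiplicity of the candidates can be as large as we wish, so the outliers can be an arbitrarily small fraction of the data.

Section~\ref{sec:model} describes the model and earlier work. Section~\ref{sec:lower} contains the constructions and the corresponding upper bounds. Section~\ref{sec:algo} deals with noise and with computational cost.

\paragraph{Notation}
We write $M(:,j)$ for the $j$th column of $M$ and $\|M\|_1=\max_j\|M(:,j)\|_1$. The unit vectors are $e_i$, and $\mathbf 1_T=\sum_{i\in T}e_i$. A vector is stochastic if it is nonnegative and its entries sum to one. For a nonzero $x\geq0$, we let $\bar x=x/\|x\|_1$. The convex hull and the linear span of a set $V$ are $\conv(V)$ and $\spn(V)$. A stochastic vector lies in the convex hull of other stochastic vectors as soon as it lies in their cone.

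\section{Smooth Separable NMF with Outliers}\label{sec:model}

This section adds outliers to the model of~\cite{PLNG}, reviews what is known, and defines the quantity that we will count. As in~\cite{GL,PLNG}, the conditioning of $W$ is measured by
\[
\kappa(W)=\min_t\ \min_{x\geq0,\ x_t=0}\|W(:,t)-Wx\|_1 .
\]

\begin{assumption}\label{as:main}
For integers $\ell,s\geq0$ and $p\geq1$, we have $M=[WH+N,\ B]\,\Pi$, where $\Pi$ is a permutation matrix and
\begin{itemize}
\item the columns of $W\in\mathbb R^{m\times r}$ and of $H$ are stochastic, $\kappa:=\kappa(W)>0$, and $\|N\|_1\leq\epsilon$;
\item the vector $e_t$ occurs $p_t\geq p$ times among the columns of $H$, for each $t$, and the remaining (mixed) columns of $H$ have entries at most $\beta$, where $0\leq\beta<1$;
\item $B$ has at most $\ell$ columns, which are arbitrary, and $p_t\leq\ell$ for at most $s$ indices $t$.
\end{itemize}
\end{assumption}

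Throughout, $k=\lfloor \ell/p\rfloor$. Factoring out $1-x_t$ gives the standard inequality
\begin{equation}\label{eq:gap}
\|W(:,t)-Wx\|_1\geq\kappa(1-\beta)\qquad\text{whenever } x\geq0\text{ and }x_t\leq\beta .
\end{equation}

\subsection{Earlier Work}

The guarantees of~\cite{GV,GL,PLNG} all restrict the position of the outliers. Gillis and Vavasis~\cite{GV} require $[W,B]$ to have full column rank. Gillis and Luce~\cite[Section~3]{GL} allow any number of outliers when $\kappa([W,B])>0$, under further conditions on the angle between $B$ and $W$ and on the mixed columns. Pan et al.~\cite{PLNG} use~\eqref{eq:two} together with median aggregation, which also appears in~\cite{NGK}. In each case, the basis vectors remain vertices of the convex hull of the noiseless data, and the task is to tell them from the other vertices. Gillis~\cite{G19} gives a greedy method that resists outliers in experiments, and leaves open its analysis in terms of their number.

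When no unique answer exists, robust statistics asks for a short list containing the right one~\cite{CSV}, and we adopt this point of view. Binomial upper bounds such as the one in Lemma~\ref{lem:branch} are classical for pairs of sets~\cite{Bol,Fra} and for linear programs with few violated constraints~\cite{Cla}. Removing a few points from a planar convex hull is studied in~\cite{Ata}. Our main contribution is on the other side: we show that the ambiguity can be concentrated in one abundant basis vector. We know of no earlier lower bound of this kind.

\subsection{Fits and Candidates}

For noiseless data, we take the columns of $M$ to be stochastic, and we call their distinct values \emph{points}. Let $\mu(x)$ be the number of columns of $M$ equal to $x$. A point is \emph{rare} if $\mu(x)\leq\ell$ and \emph{abundant} otherwise.

\begin{definition}
Given $\ell$, $p$ and $s$, a \emph{fit} of $M$ is a nonempty set $V$ of points such that
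\begin{itemize}
\item[(F1)] every element of $V$ is a vertex of $\conv(V)$;
\item[(F2)] at most $\ell$ columns of $M$, counted with multiplicity, lie outside $\conv(V)$;
\item[(F3)] $\mu(v)\geq p$ for all $v\in V$, and at most $s$ elements of $V$ are rare.
\end{itemize}
A point $u\in V$ is \emph{dominant} in $V$ if it is abundant and $\mu(u)>\mu(v)$ for all other $v\in V$. A \emph{candidate} is a point that is dominant in some fit.
\end{definition}

The fits are exactly the column sets of the matrices $W$ for which Assumption~\ref{as:main} holds with $\epsilon=0$ and some $\beta<1$: put in $B$ the columns outside $\conv(V)$. We write $\kappa(V)$ for $\kappa(W)$. A fit has \emph{full rank} if it is linearly independent. It has \emph{purity bound} $\beta$ if every point in $\conv(V)\setminus V$ is a convex combination of $V$ with weights at most $\beta$.

By (F2), \emph{every abundant point lies in the convex hull of every fit}. Hence, to create many candidates, we need many polytopes such that each one has its own distinguished vertex and contains the distinguished vertices of all the others. Here is the smallest case.

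\begin{example}\label{ex:line}
Let $\ell=p=s=1$ and $P\geq2$. With $u_1=(1/3,2/3)^\top$ and $u_2=(2/3,1/3)^\top$, let
\[
M=\big[\,e_1,\ \underbrace{u_2,\dots,u_2}_{P\times},\ \underbrace{u_1,\dots,u_1}_{P\times},\ e_2\,\big].
\]
In the fit $\{e_1,u_1\}$, the point $u_2$ is a mixture and $e_2$ is an outlier. In the fit $\{e_2,u_2\}$, the roles are exchanged. One outlier thus produces two candidates, for every $P$.
\end{example}

\section{Lower Bounds and Their Tightness}\label{sec:lower}

In this section the data are noiseless and $s,k\geq1$, so that $p\leq\ell$. We count the candidates under successively stronger conditions on the fits:
\begin{itemize}
\item Section~\ref{sec:exact}: no condition beyond $\kappa(W)>0$, which is the setting of~\cite{PLNG};
\item Section~\ref{sec:rank}: full rank;
\item Section~\ref{sec:cond}: full rank, with $\kappa$ and $1-\beta$ bounded below by constants.
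\end{itemize}

\subsection{The Exact Number of Candidates}\label{sec:exact}

We begin with a branching argument, which we will use twice.

\begin{lemma}\label{lem:branch}
Let $b\in\{0,\dots,s\}$. The fits of $M$ can be partitioned into at most $\binom{b+k}{b}$ classes with the following property: either the class consists of one fit, or there is a set $A$ of $b$ rare points contained in all its fits.
\end{lemma}
\begin{proof}
Fix an ordering of $E=\{x \mid \mu(x)\geq p\}$. Given a fit $V$, start with $A=D=\emptyset$. As long as $|A|<b$ and $\conv(E\setminus D)$ has a rare vertex outside $A$, take the first such vertex $x$ and ask whether $x\in V$. Add $x$ to $A$ if the answer is yes, and to $D$ if it is no.

At all times $A\subseteq V\subseteq E\setminus D$. A vertex of $\conv(E\setminus D)$ that is not in $V$ is therefore outside $\conv(V)$. Each point of $D$ thus accounts for at least $p$ columns outside $\conv(V)$, and (F2) gives $|D|\leq k$.

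Put two fits in the same class if they give the same sequence of answers. The next question and the decision to stop depend only on the previous answers, so no sequence is a proper prefix of another. Extend each sequence to a word with exactly $b$ answers yes and $k$ answers no. Distinct sequences give distinct words, so there are at most $\binom{b+k}{b}$ classes.

If the procedure stops with $|A|<b$, every vertex of $\conv(E\setminus D)$ is abundant or belongs to $A$, and hence lies in $\conv(V)$. Then $\conv(V)=\conv(E\setminus D)$, which determines $V$ by (F1).
\end{proof}

It is easy to produce $\binom{s+k}{s}$ fits: take $s+k$ unit vectors with $p$ copies each and select $s$ of them. But these fits use only $s+k$ points in total, all of them rare. The next theorem shows that each fit can have its own dominant point.

\begin{theorem}\label{th:exact}
Let $s,k\geq1$.
\begin{itemize}
\item[(a)] Every $M$ has at most $\binom{s+k}{s}$ fits, and hence at most $\binom{s+k}{s}$ candidates. For rational $M$, they can be listed in time $\binom{s+k}{s}$ times a polynomial in the input size.
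\item[(b)] For every $P\geq\ell+2$, there is a matrix $M$ with $\binom{s+k}{s}$ candidates, each of multiplicity $P$ and each dominant in a fit of size $r=2s+k+1$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Apply Lemma~\ref{lem:branch} with $b=s$. If $|A|=s$, then $A$ contains all the rare points of $V$. So $\conv(V)$ is the convex hull of $A$ and the abundant points, which determines $V$. Every class therefore has one fit. To list the fits, explore all answer sequences with at most $k$ answers no, and test the set determined at the end of each. Finding vertices and testing (F2) are linear programs.

(b) Let $d=s+k$ and index the coordinates by $0,1,\dots,d$. For $1\leq i\leq d$ and for each $s$-element set $T\subseteq\{1,\dots,d\}$, with complement $T^c$ in $\{1,\dots,d\}$, define
\[
a_i=e_0+e_i,\qquad u_T=e_0+2\cdot\mathbf 1_{T^c}.
\]
The matrix $M$ has $p$ copies of each $\bar a_i$, $\ell+1$ copies of each of $e_1,\dots,e_d$, and $P$ copies of each $\bar u_T$. We claim that
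\[
V_T=\{\bar u_T\}\cup\{\bar a_i\mid i\in T\}\cup\{e_1,\dots,e_d\}
\]
is a fit. Its dominant point is then $\bar u_T$.

Condition (F3) is clear. For $T'\neq T$, pick $i\in T\setminus T'$. Then $u_{T'}-a_i$ is a nonnegative combination of $e_1,\dots,e_d$, so $\bar u_{T'}\in\conv(V_T)$. Only the $kp\leq\ell$ columns equal to some $\bar a_j$ with $j\in T^c$ can be outside $\conv(V_T)$, which gives (F2).

For (F1), a convex combination equal to $v$ can only use vectors whose support is contained in that of $v$. For $v=e_i$, no other element of $V_T$ qualifies. For $v=\bar a_i$ with $i\in T$, and for $v=\bar u_T$, only vectors among $e_1,\dots,e_d$ qualify. These vanish in coordinate $0$, whereas $v$ does not.
\end{proof}

\subsection{Basis Matrices of Full Rank}\label{sec:rank}

The previous construction uses polytopes that are not simplices, whereas $W$ has full column rank in most applications. We now give a different construction for that case. Its first step turns simplices of codimension one that pass through a common point into full-dimensional simplices that contain one another's apexes.

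\begin{lemma}\label{lem:lift}
Let $A\subset\mathbb R^s$ be finite. Let $A_1,\dots,A_L\subseteq A$ be sets of $s$ affinely independent points whose affine hulls are distinct, and suppose that $0$ is in the relative interior of each $\conv(A_i)$. Then there are distinct points $u_1,\dots,u_L\notin A$ such that each $A_i\cup\{u_i\}$ is affinely independent and
\[
u_j\in\conv(A_i\cup\{u_i\})\qquad\text{for all } i,j .
\]
\end{lemma}
\begin{proof}
The affine hulls are hyperplanes through $0$. Choose $g$ outside all of them, and let $f_i$ be the normal of the $i$th hyperplane with $f_i^\top g=1$. The $f_i$ are distinct. Set $v_j=2f_j+(c-\|f_j\|_2^2)\,g$, so that
\[
f_i^\top v_j=c+\|f_i\|_2^2-\|f_i-f_j\|_2^2 ,
\]
and take $c$ large enough to make all these numbers positive. For $i\neq j$, the ratio $\gamma_{ij}=f_i^\top v_j/f_i^\top v_i$ lies in $(0,1)$. In particular $v_i\neq v_j$. The vector
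\[
y_{ij}=\frac{v_j-\gamma_{ij}v_i}{1-\gamma_{ij}}
\]
satisfies $f_i^\top y_{ij}=0$. Hence, for all sufficiently small $\delta>0$, we have $\delta y_{ij}\in\conv(A_i)$ for all $i\neq j$, and the nonzero points $u_j=\delta v_j$ are not in $A$. Now $u_j=\gamma_{ij}u_i+(1-\gamma_{ij})\,\delta y_{ij}$ proves the inclusion, and $f_i^\top u_i>0$ proves affine independence.
\end{proof}

Next, we need a small set $A$ with many such subsets. We use the polynomials that describe the facets of a cyclic polytope~\cite{Gale}, and we fix the sum of their roots.

\begin{lemma}\label{lem:poly}
For all integers $s,h\geq1$, there is a set $A\subset\mathbb R^s$ of at most $s+2h$ points that satisfies the hypotheses of Lemma~\ref{lem:lift} with $L\geq\frac{1}{sh+1}\binom{s+h}{s}$.
\end{lemma}
\begin{proof}
Let $d=s+2h$. For integers $0\leq b_1\leq\dots\leq b_h\leq s$, the set
\[
Z=\bigcup_{i=1}^h\{2i-1+b_i,\ 2i+b_i\}\subseteq\{1,\dots,d\}
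\]
is a union of $h$ disjoint pairs of consecutive integers. There are $\binom{s+h}{s}$ such sets. The sum of the elements of $Z$ depends only on $\sum_ib_i\in\{0,\dots,sh\}$. We can therefore choose a family $\mathcal Z$ of at least $\frac{1}{sh+1}\binom{s+h}{s}$ of these sets with a common sum $\sigma$.

Let $Q$ be the space of polynomials $\sum_{j=0}^{2h}c_jx^j$ with $c_{2h-1}=-\sigma c_{2h}$. Since $d>2h$, evaluation at $1,\dots,d$ identifies $Q$ with a subspace of $\mathbb R^d$ of dimension $2h$. For $Z\in\mathcal Z$, the polynomial
\[
g_Z(x)=\prod_{z\in Z}(x-z)
\]
belongs to $Q$. It is positive at every integer outside $Z$, because its roots come in consecutive pairs. It follows that the subspace $Q_0\subset Q$ of vectors whose entries sum to zero has dimension $2h-1$.

The quotient of $\{y\in\mathbb R^d\mid\sum_iy_i=1\}$ by $Q_0$ is thus an affine space of dimension $d-1-(2h-1)=s$. The vectors $\bar g_Z$, for $Z\in\mathcal Z$, differ by elements of $Q_0$, so they define a single point of the quotient. We identify the quotient with $\mathbb R^s$ in such a way that this point is $0$. Let $a_i$ be the image of $e_i$, and set
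\[
A=\{a_1,\dots,a_d\},\qquad A_Z=\{a_i\mid i\notin Z\}.
\]
It remains to check three properties.

\emph{Independence.} An affine dependence among the $s$ points $a_i$ with $i\notin Z$ is an element of $Q_0$ that vanishes on $Z$. Such a polynomial is a multiple of $g_Z$. Its values sum to zero, so it is zero.

\emph{Relative interior.} We have $0=\sum_{i\notin Z}\bar g_Z(i)\,a_i$, and these weights are positive and sum to one.

\emph{Distinct hulls.} Consider $\varphi_Z(y)=\sum_{z\in Z}y_z/g_Z'(z)$. By the Lagrange formula, $\varphi_Z(y)$ is the coefficient of $x^{2h-1}$ in the polynomial of degree less than $2h$ that interpolates $y$ on $Z$. For $f=\sum_jc_jx^j\in Q$, this interpolant is $f-c_{2h}g_Z$, whose degree is at most $2h-2$. So $\varphi_Z$ vanishes on $Q$ and defines an affine function on the quotient. This function vanishes at $a_i$ if and only if $i\notin Z$. Hence the affine hull of $A_Z$ contains $a_i$ if and only if $i\notin Z$, and it determines $Z$.
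\end{proof}

For the upper bound, we show that the last rare point of a full-rank fit adds little ambiguity.

\begin{lemma}\label{lem:three}
Let $C$ be a finite set of stochastic vectors. Let $V_1,V_2,V_3$ be linearly independent sets of stochastic vectors with $C\subseteq\conv(V_i)$ and $|V_i\setminus C|\leq1$. Then there are no $u_1,u_2\in C$ with $u_1\in V_1\setminus(V_2\cup V_3)$ and $u_2\in V_2\setminus V_3$.
\end{lemma}
\begin{proof}
Suppose that $u_1,u_2$ exist. Let $\rho=\dim\spn(C)$ and $F_i=V_i\cap C$. Each element of $F_i$ is a vertex of $\conv(V_i)$, and hence of $\conv(C)$. From $\spn(F_i)\subseteq\spn(C)\subseteq\spn(V_i)$, we get $\rho-1\leq|F_i|\leq\rho$.

If $|F_i|=\rho$ for some $i$, then $C\subseteq\conv(V_i)\cap\spn(F_i)=\conv(F_i)$, so $\conv(C)$ has exactly $\rho$ vertices. The set $F_3$ misses two of them, which contradicts $|F_3|\geq\rho-1$.

Hence $|F_i|=\rho-1$ and $V_i$ is a basis of $\spn(C)$, for all $i$. The set $\conv(F_i)$ is a facet of the simplex $\conv(V_i)$, and $\conv(F_i)\subseteq\conv(C)\subseteq\conv(V_i)$. It is therefore a facet of $\conv(C)$. The three facets are distinct, because of $u_1$ and $u_2$.

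Let $j\in\{2,3\}$. The polytope $\conv(V_1\cup V_j)$ has at least $\rho$ vertices, and at most two of them are outside $C$. A vertex that is in $C$ lies in both $\conv(V_1)$ and $\conv(V_j)$, so it belongs to both $V_1$ and $V_j$. Thus $|F_1\cap F_j|\geq\rho-2$, and $F_1\setminus\{u_1\}\subseteq F_j$. The face $\conv(F_1\setminus\{u_1\})$ of $\conv(C)$ has codimension two and lies in three facets. This is impossible, since such a face lies in exactly two facets. (For $\rho=2$, this says that a segment has two endpoints.)
\end{proof}

\begin{theorem}\label{th:rank}
Let $s,k\geq1$ and $h=\lfloor k/2\rfloor$.
\begin{itemize}
\item[(a)] For every $M$, at most $2\binom{s+k-1}{s-1}$ points are dominant in a full-rank fit.
\item[(b)] If $k\geq2$, then for every $P>\ell$ there is a matrix $M$ with $s+1$ rows that has at least $\frac{1}{sh+1}\binom{s+h}{s}$ full-rank fits with distinct dominant points. These fits have size $r=s+1$ and multiplicities $(P,p,\dots,p)$.
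\end{itemize}
For fixed $s$, both bounds are $\Theta(k^{s-1})$.
\end{theorem}
\begin{proof}
(a) Apply Lemma~\ref{lem:branch} with $b=s-1$. It suffices to show that the full-rank fits in a class with $|A|=s-1$ have at most two dominant points. Let $C$ consist of $A$ and the abundant points. Every fit $V$ in the class satisfies $C\subseteq\conv(V)$ and $|V\setminus C|\leq1$. Suppose that three full-rank fits $V_1,V_2,V_3$ in the class have distinct dominant points $u_1,u_2,u_3$, numbered so that $\mu(u_1)\geq\mu(u_2)\geq\mu(u_3)$. Since $u_j$ is dominant in $V_j$, we have $u_i\notin V_j$ for $i<j$. This contradicts Lemma~\ref{lem:three}.

(b) Take $A$ from Lemma~\ref{lem:poly} and $u_1,\dots,u_L$ from Lemma~\ref{lem:lift}. An injective affine map sends these finitely many points to stochastic vectors of $\mathbb R^{s+1}$, for which affine and linear independence coincide. Let $M$ contain $p$ copies of each point of $A$ and $P$ copies of each $u_j$. The simplex with vertex set $A_i\cup\{u_i\}$ contains every $u_j$, and it misses at most $2h$ points of $A$, that is, at most $2hp\leq\ell$ columns. So $A_i\cup\{u_i\}$ is a full-rank fit with dominant point $u_i$.
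\end{proof}

\subsection{Well-Conditioned Basis Matrices}\label{sec:cond}

The simplices of Lemma~\ref{lem:lift} may be very flat, and their apexes may be very close together. We now show that the ambiguity remains exponential when neither happens.

\begin{theorem}\label{th:cond}
Let $w\geq q\geq2$ be integers, $\beta=1/q$ and $r=2qw+1$. Let $s,k\geq r-1$ and $P>\ell$. There is a matrix $M$ with $r$ rows that has
\[
L\geq\exp\big(\beta^2(r-1)/12\big)
\]
full-rank fits of size $r$ with the following properties. Each has multiplicities $(P,p,\dots,p)$, conditioning $\kappa\geq1/6$, purity bound $\beta$, and exactly $(r-1)p$ outliers. Their dominant points are at $\ell_1$ distance at least $1/6$ from one another.
\end{theorem}
\begin{proof}
\emph{The data.} Let $d=r-1$, and split $\{1,\dots,d\}$ into $w$ blocks of size $2q$. A transversal is a set with one element in each block. Let $\mathcal T$ be a maximal family of transversals with $|T\cap T'|\leq w/q$ for all distinct $T,T'\in\mathcal T$. We bound its size by the Gilbert--Varshamov argument. A uniformly random transversal meets a fixed one in a binomial number of elements with mean $w/(2q)$. By the Chernoff bound, this number exceeds $w/q$ with probability at most $e^{-w/(6q)}$. By maximality, every transversal meets some member of $\mathcal T$ in more than $w/q$ elements. Hence
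\[
L:=|\mathcal T|\geq e^{w/(6q)}=\exp(\beta^2d/12).
\]
Index the coordinates by $0,1,\dots,d$ and define
\[
u_T=w\,e_0+\sum_{i=1}^de_i+(q-1)\mathbf 1_T,\qquad\text{so that}\quad \|u_T\|_1=3qw .
\]
The matrix $M$ has $p$ copies of $e_i$ and $p$ copies of $(e_0+e_i)/2$ for $1\leq i\leq d$, and $P$ copies of $\bar u_T$ for each $T\in\mathcal T$. For distinct $T,T'\in\mathcal T$,
\[
\|\bar u_T-\bar u_{T'}\|_1=\frac{2(q-1)(w-|T\cap T'|)}{3qw}\geq\frac23\Big(1-\frac1q\Big)^2\geq\frac16 .
\]

\emph{The fits.} Fix $T\in\mathcal T$. Let $b_i=e_0+e_i$ for $i\in T$ and $b_i=e_i$ for $i\in\{1,\dots,d\}\setminus T$. Define
\[
V_T=\{\bar u_T,\bar b_1,\dots,\bar b_d\},\qquad \varphi(x)=\sum_{i\in T}x_i-x_0 .
\]
We have $\varphi(b_i)=0$ for all $i$, and every $x$ with $\varphi(x)=0$ equals $\sum_{i=1}^dx_ib_i$. Moreover,
\[
\varphi(u_{T'})=(q-1)\,|T\cap T'|\qquad\text{for all }T'\in\mathcal T .
\]
In particular $\varphi(u_T)=(q-1)w>0$, so $V_T$ is a basis of $\mathbb R^r$.

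\emph{The mixed points.} For $T'\neq T$, let $\gamma=|T\cap T'|/w\leq1/q$ and $x=u_{T'}-\gamma u_T$. Then $\varphi(x)=0$. The entries of $u_T$ and $u_{T'}$ in coordinates $1,\dots,d$ are $1$ or $q$, so $0\leq1-\gamma q\leq x_i\leq q$ for $i\geq1$. Therefore
\[
\bar u_{T'}=\gamma\,\bar u_T+\sum_{i=1}^d\frac{x_i\|b_i\|_1}{3qw}\,\bar b_i
\]
is a convex combination, and its weights are at most $\max\{1/q,\,2/(3w)\}=\beta$.

\emph{The outliers.} The remaining points are $e_i$ for $i\in T$ and $(e_0+e_i)/2$ for $i\notin T$. The function $\varphi$ is nonzero at each of them, so a convex combination of $V_T$ equal to one of them would have to use $\bar u_T$. This is impossible because $\bar u_T$ has full support. Exactly $dp\leq\ell$ columns are thus outside $\conv(V_T)$, and $V_T$ is a fit with dominant point $\bar u_T$.

\emph{The conditioning.} If a linear function with coefficients in $[-1,1]$ vanishes on $V_T\setminus\{v\}$, then its value at $v$ is a lower bound on the $\ell_1$ distance from $v$ to $\spn(V_T\setminus\{v\})$. For $v=\bar u_T$, the function $\varphi$ gives the bound $(q-1)/(3q)\geq1/6$. For $v=\bar b_i$, use
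\[
\psi_i(x)=x_i-\lambda_i\varphi(x),\qquad\text{where}\quad\lambda_i=\frac{u_T(i)}{(q-1)w}\in(0,1].
\]
Its coefficients lie in $[-1,1]$, it vanishes at $u_T$ and at $b_j$ for $j\neq i$, and $\psi_i(\bar b_i)\geq1/2$. Hence $\kappa(V_T)\geq1/6$.
\end{proof}

\begin{corollary}\label{cor:list}
Consider a randomized method that receives the matrix $M$ of Theorem~\ref{th:cond}, together with $r$, $\ell$, $\beta$ and the multiplicities, and returns at most $\lambda$ vectors. For at least one of the $L$ fits, the probability that some returned vector is at $\ell_1$ distance less than $1/12$ from the dominant point is at most $\lambda\exp(-\beta^2(r-1)/12)$.
\end{corollary}
\begin{proof}
The input is the same for all $L$ fits, and a vector is at distance less than $1/12$ from at most one of their dominant points. So the $L$ probabilities sum to at most $\lambda$.
\end{proof}

The exponent in Theorem~\ref{th:cond} has the right order in $r$, and nearly the right order in $\beta$. For the latter, we use a theorem of Alon~\cite[Theorem~1.1]{Alon}: there is an absolute constant $c>0$ such that a real $L\times L$ matrix with unit diagonal and off-diagonal entries at most $\beta$ in absolute value, where $\frac{1}{2\sqrt L}\leq\beta<\frac14$, has rank at least $c\log L/(\beta^2\log(1/\beta))$.

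\begin{proposition}\label{prop:upper}
Let $M$ have $L$ fits of size at most $r$, with purity bound $\beta\in(0,1)$ and distinct dominant points. The following bounds hold for any number of outliers.
\begin{itemize}
\item[(a)] If these fits have conditioning at least $\kappa>0$, then $L\leq\big(1+\frac{2}{\kappa(1-\beta)}\big)^r$.
\item[(b)] If they have full rank and $\beta<1/4$, then $L\leq\max\big\{\frac{1}{4\beta^2},\ \exp\big(c^{-1}r\beta^2\log(1/\beta)\big)\big\}$.
\end{itemize}
\end{proposition}
\begin{proof}
Let $u_i$ be the dominant point of the fit $V_i$. For $j\neq i$, the abundant point $u_j$ is either another element of $V_i$ or a mixed point. In both cases, it is a convex combination of $V_i$ with weight at most $\beta$ on $u_i$. Also, all the $u_j$ lie in $\spn(V_1)$, whose dimension is at most $r$.

(a) By~\eqref{eq:gap}, the $u_j$ are at distance at least $\delta=\kappa(1-\beta)$ from one another. In $\spn(V_1)$, the open $\ell_1$ balls of radius $\delta/2$ around them are disjoint and lie in the ball of radius $1+\delta/2$ around $0$. Comparing volumes gives the bound.

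(b) Let $\Gamma(i,j)$ be the weight of $u_i$ when $u_j$ is expanded in $V_i$. Since $V_i$ is linearly independent, this weight is a linear function of $u_j$, so $\Gamma$ has rank at most $r$. It has unit diagonal and off-diagonal entries in $[0,\beta]$. If $L\geq1/(4\beta^2)$, Alon's theorem applies and gives the bound.
\end{proof}

\subsection{Discussion on the Lower Bounds}

\paragraph{The two conditions in~\eqref{eq:two}}
Our examples violate both conditions, so they do not contradict~\cite{PLNG}. This is unavoidable, since either condition alone identifies the dominant point of noiseless data. If $\kappa([B,W])>0$, it is the most frequent vertex of the convex hull of the data. If $\ell<\min_tp_t$, we can take $s=0$, and Theorem~\ref{th:noise} below recovers $W$ with probability one. What cannot be done is to allow arbitrary outliers and also replace $\min_tp_t$ by the multiplicity of the column of interest.

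\paragraph{The convex model}
For $\epsilon=0$, the model of~\cite{PLNG} minimizes $\|\diag(X)\|_2^2$ subject to $M=MX$ and $0\leq X(i,j)\leq X(i,i)\leq1$. The copies of each vertex of the convex hull of the data must receive total diagonal weight at least one. Spreading weight one evenly over the copies of each vertex is feasible, so all other diagonal entries vanish at the optimum. In Theorem~\ref{th:cond}, every $\bar u_T$ is a mixed point of another fit, and hence is not such a vertex. The model therefore gives weight zero to all $P$ copies of the dominant basis vector. By Corollary~\ref{cor:list}, no other objective or postprocessing can identify this vector reliably.

\paragraph{Repeated mixtures}
In our examples, mixed points are repeated as often as the dominant one. Forbidding repeated mixtures does not help once $\epsilon>0$. Indeed, in Theorem~\ref{th:cond} we have $\beta>1/r$, so the mixed columns of $H$ can be made pairwise distinct by arbitrarily small changes that keep them stochastic with entries at most $\beta$. These changes can be absorbed into $N$, which leaves $M$ as it was.

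\paragraph{Ordinary separable NMF}
Take $q=2$ in the construction of Theorem~\ref{th:cond} and keep one copy of each point. Then $n=L+2(r-1)$ and $r=O(\log n)$. With $O(\log n)$ outliers, all but $O(\log n)$ of the $n$ data points are thus basis vectors of some exact separable factorization of rank $r$ with $\kappa\geq1/6$ and $\beta=1/2$.

\section{Algorithms and Their Limits}\label{sec:algo}

By Theorem~\ref{th:exact}(b), no method that returns a single matrix can recover $W$, up to the order of its columns, with probability greater than $1/\binom{s+k}{s}$ on all noiseless instances. In this section, we show that this probability is almost attainable, also under noise. We then show that exponential time is needed, under a standard hypothesis, even when there is only one candidate.

\subsection{A Two-step Algorithm for Noisy Data}

Algorithm~\ref{alg} first thins the data at random, in the hope of deleting the outliers and keeping the rare basis vectors. This is the sampling argument behind Tuza's inequality for pairs of sets~\cite{Tuza}. It then extracts vertices with the robust loner test of Arora et al.~\cite{AGKM}. It needs neither $r$ nor the individual $p_t$. Distances are in the $\ell_1$ norm, and the distance to the empty set is infinite.

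\begin{algorithm}[ht]
\caption{SSNMF with arbitrary outliers}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $M$, $\epsilon$, $\ell$, $p$, $s$.
\ENSURE An estimate $\tilde W$ of $W$.
\STATE Set $k=\lfloor\ell/p\rfloor$ and $\theta=s/(s+k)$, with $\theta=0$ if $s=0$.
\STATE For each $j$, let $\mathcal N_j=\{i\mid\|M(:,i)-M(:,j)\|_1\leq2\epsilon\}$.
\STATE Starting from $\mathcal J=\emptyset$, scan the indices $j$ with $|\mathcal N_j|\geq p$ in nonincreasing order of $|\mathcal N_j|$. Add $j$ to $\mathcal J$ if $\mathcal N_j$ is disjoint from $\mathcal N_i$ for all $i\in\mathcal J$.
\STATE Put in $\mathcal K$ every $j\in\mathcal J$ with $|\mathcal N_j|>\ell$, and every other $j\in\mathcal J$ independently with probability $\theta$.
\STATE Mark $j\in\mathcal K$ if $M(:,j)$ is at distance more than $10\epsilon$ from the convex hull of the columns $M(:,i)$ with $i\in\mathcal K$ and $\|M(:,i)-M(:,j)\|_1>10\epsilon$.
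\STATE Return a maximal set of marked columns with pairwise distances greater than $10\epsilon$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:noise}
Let $M$ satisfy Assumption~\ref{as:main} with $\epsilon<\kappa(1-\beta)/20$. Algorithm~\ref{alg} solves at most $n$ linear programs. With probability at least
\[
\pi=\frac{s^sk^k}{(s+k)^{s+k}}\qquad(\text{where }0^0=1),
\]
it returns $r$ columns with $\|W-\tilde W\Pi'\|_1\leq5\epsilon$ for some permutation matrix $\Pi'$. We have $\pi=1$ if $s=0$ or $k=0$, and otherwise
\[
\pi\geq\frac{1}{7\sqrt{\min(s,k)}}\binom{s+k}{s}^{-1}.
\]
\end{theorem}
\begin{proof}
\emph{Thinning.} For each $t$, let $i$ be the index of a noisy copy of $W(:,t)$. All $p_t$ copies are in $\mathcal N_i$, so $i$ is scanned. Hence some $j_t\in\mathcal J$, possibly $i$ itself, satisfies $\mathcal N_{j_t}\cap\mathcal N_i\neq\emptyset$ and $|\mathcal N_{j_t}|\geq p_t$. It follows that $\|M(:,j_t)-W(:,t)\|_1\leq5\epsilon$. The $j_t$ are distinct since $10\epsilon<\kappa$, and at most $s$ of them have $|\mathcal N_{j_t}|\leq\ell$.

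Call $j\in\mathcal J\setminus\{j_1,\dots,j_r\}$ bad if $\mathcal N_j$ contains only outliers. The sets $\mathcal N_j$, for $j\in\mathcal J$, are disjoint and have at least $p$ elements. So there are at most $k$ bad indices, and each has $|\mathcal N_j|\leq\ell$. With probability at least $\theta^s(1-\theta)^k=\pi$, the set $\mathcal K$ contains every $j_t$ and no bad index. Assume from now on that this happens.

\emph{Extraction.} Set $h_{j_t}=e_t$. For any other $j\in\mathcal K$, let $h_j$ be the column of $H$ that corresponds to some inlier in $\mathcal N_j$. Then $\|M(:,j)-Wh_j\|_1\leq5\epsilon$ for all $j\in\mathcal K$, and each $h_j$ is a unit vector or has entries at most $\beta$.

Suppose that $h_j=e_t$. Every $i$ used in the test for $j$ has $h_i\neq e_t$, and hence $h_i(t)\leq\beta$. By~\eqref{eq:gap}, the distance in the test is at least $\kappa(1-\beta)-10\epsilon>10\epsilon$, so $j$ is marked.

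Suppose that $h_j$ is mixed. By~\eqref{eq:gap}, every $M(:,j_t)$ is at distance more than $10\epsilon$ from $M(:,j)$, and so it is used in the test. The combination $\sum_th_j(t)M(:,j_t)$ is within $10\epsilon$ of $M(:,j)$, so $j$ is not marked.

Two marked columns are within $10\epsilon$ of each other if they have the same $h_j$, and by~\eqref{eq:gap} they are farther apart otherwise. The last step thus returns exactly one column for each $t$, and this column is within $5\epsilon$ of $W(:,t)$.

\emph{The bound on $\pi$.} Let $v=\min(s,k)\geq1$, and let $Y$ be binomial with parameters $s+k$ and $\theta$. Its mean and mode are $s$, and its variance is at most $v$. By Chebyshev's inequality, $|Y-s|<2\sqrt v$ with probability at least $3/4$. This range contains at most $5\sqrt v$ integers, so
\[
\binom{s+k}{s}\,\pi=\Pr(Y=s)\geq\frac{3}{20\sqrt v}\geq\frac1{7\sqrt v}. \qedhere
\]
\end{proof}

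Running the algorithm $\lceil\pi^{-1}\log(1/\delta)\rceil$ times gives a list that contains a $5\epsilon$-accurate estimate of $W$ with probability at least $1-\delta$.

\subsection{Hardness with a Unique Candidate}

Consider the following problem: given a rational $M$ and integers $\ell,p,s$, with the promise that there is exactly one candidate, find it. Theorem~\ref{th:exact}(a) solves it in time $2^{s+k}$ times a polynomial in the input size.

To bound its complexity from below, we combine Example~\ref{ex:line} with a graph encoding in the spirit of the hardness proofs for subspace recovery with outliers~\cite{HM,SFGP}, and with Selman's self-reduction argument~\cite{Sel}. Recall that \textsc{Clique} is NP-complete. Under the exponential time hypothesis (ETH), there is a constant $c_0>0$ such that it cannot be solved in time $O(2^{c_0\nu})$ on graphs with $\nu$ vertices~\cite{IPZ}.

\begin{theorem}\label{th:hard}
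Unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time algorithm finds the unique candidate. Under ETH, there is a constant $c_1>0$ such that no deterministic algorithm finds it in time $2^{c_1(s+k)}$ times a polynomial in the input size. Both statements hold even if every fit with a dominant point has full rank, $\kappa\geq2/3$ and purity bound $1/2$.
\end{theorem}
\begin{proof}
\emph{The instance.} Let $G'$ be a graph with $d>s\geq2$ vertices, $g\geq\binom s2$ edges, and two nonadjacent vertices $x_1,x_2$. Set
\[
p=g+1,\qquad \ell=p(d-s)+g-\binom s2,\qquad\text{so that}\quad s+k=d .
\]
The rows of $M$ are indexed by the vertices of $G'$. Its columns are $p$ copies of $e_v$ for each vertex $v$, one copy of $(e_v+e_{v'})/2$ for each edge $vv'$, and $\ell+1$ copies of each of
\[
u_1=(e_{x_1}+2e_{x_2})/3,\qquad u_2=(2e_{x_1}+e_{x_2})/3 .
\]
Only $u_1$ and $u_2$ are abundant. We claim that $u_i$ is a candidate if and only if $x_i$ belongs to a clique of size $s$.

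Let $u_i$ be dominant in a fit $V$. Then $u_{3-i}\notin V$, and (F3) gives $V=\{u_i\}\cup\{e_v\mid v\in K\}$ with $|K|\leq s$. The point $u_{3-i}$ lies in $\conv(V)$ and exceeds $u_i$ in coordinate $x_i$, so $x_i\in K$. Since $x_1x_2$ is not an edge, a convex combination equal to the midpoint of an edge cannot use $u_i$. Such a midpoint is thus in $\conv(V)$ exactly when both ends of the edge are in $K$. If $K$ spans $g(K)$ edges, the number of columns outside $\conv(V)$ is
\[
p(d-|K|)+g-g(K).
\]
This is at most $\ell$ only if $K$ is a clique of size $s$.

Conversely, a clique $K$ of size $s$ that contains $x_i$ does not contain $x_{3-i}$. The corresponding set $V$ is linearly independent with $\kappa(V)=2/3$, and $u_{3-i}=(u_i+e_{x_i})/2$. By the count above, $V$ is a fit. It has purity bound $1/2$ and dominant point $u_i$. This proves the claim.

\emph{The reduction.} We want to decide whether a graph $G$ with $\nu$ vertices has a clique of size $t\geq2$. The answer is immediate if $G$ is complete or $\nu<t$. Otherwise, take nonadjacent vertices $v_1,v_2$ and let $G_i=G-v_i$. Then $G$ has a clique of size $t$ if and only if $G_1$ or $G_2$ has one. Form $G'$ from disjoint copies of $G_1$ and $G_2$ by adding, for $i=1,2$, a vertex $x_i$ adjacent to all of $G_i$. Let $s=t+1$, so that $d=2\nu>s$. If $G'$ has fewer than $\binom s2$ edges, the answer is no. Otherwise, by the claim, $u_i$ is a candidate if and only if $G_i$ has a clique of size $t$.

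Run the supposed algorithm on this instance, and stop it at its time bound. Replace $G$ by $G_2$ if it returns $u_2$, and by $G_1$ in all other cases. If exactly one $G_i$ has a clique of size $t$, the promise holds and we keep that graph. If both or neither have one, the choice does not matter. We have removed a vertex without changing the answer. At most $\nu$ calls, each of polynomial size and with $s+k\leq2\nu$, therefore decide \textsc{Clique}. Both statements follow, with any $c_1<c_0/2$.
\end{proof}

\section{Conclusion}

We have studied how far the outlier guarantee of~\cite{PLNG} can be extended when the outliers are arbitrary. The multiplicity of a basis vector does not protect it once other basis vectors are rare. For noiseless data, the most frequent basis vector can take exactly $\binom{s+k}{s}$ values in the worst case, and $\Theta(k^{s-1})$ values for full-rank bases and fixed $s$. It can take exponentially many well-separated values even for well-conditioned bases. Under bounded noise and a gap between pure and mixed points, random thinning recovers $W$ with nearly the best possible probability.

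Our constructions are adversarial, and they say nothing about randomly placed outliers. Our bounds for full-rank bases also leave a gap when $s$ is large: for fixed $k\geq2$, Theorem~\ref{th:rank} places the answer between orders $s^{\lfloor k/2\rfloor-1}$ and $s^k$. Finding the right exponent is an open problem.

\end{document}
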